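# Verifying Probabilistic Timed Automata Against Nondeterministic Dense-Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic timed automata (PTAs) combine clocks with random and nondeterministic choice. Fu, Li and Li proved that model-checking PTAs against deterministic timed automata is EXPTIME-complete. For nondeterministic specifications they proved the minimum acceptance probability undecidable and left the maximum open. We settle this question: it is undecidable whether the maximum is 0 or 1, even for a PTA without clocks and a Büchi specification with one clock. We then consider specifications in which all clocks but one are controlled deterministically. For these, the maximum can be approximated to any precision if the specification is limit-deterministic, and so can the minimum if it has reachability acceptance. Both approximation results fail for two unrestricted clocks. For one-clock reachability specifications, whether the maximum is exactly 1 remains undecidable.

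## 1 Introduction

Many protocols and controllers depend on both deadlines and random events. *Probabilistic timed automata* (PTAs) [3] model such systems by adding discrete probability distributions to timed automata (TAs) [2]. A scheduler chooses the delays and actions, so a property has a minimum and a maximum probability.

Sproston [4] showed how to compute these probabilities for untimed omega-regular properties. Fu, Li and Li [1] treated dense-time properties given by TAs with Rabin acceptance. For deterministic TAs they proved the problem EXPTIME-complete. For nondeterministic TAs they proved it undecidable whether the minimum equals 1, by a reduction from universality, and they left the maximum open. Their reduction uses no randomness. Without randomness, the maximum only asks whether an intersection of two TAs is nonempty, which is decidable.

Nondeterminism adds expressive power even with one clock. For example, no deterministic TA recognizes the property that some two events are exactly one time unit apart [2]. We study which nondeterministic specifications can still be verified.

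*Our Contributions.* First, we show that the maximum is undecidable (Theorem 1). This holds for clock-free PTAs and one-clock Büchi specifications, under the promise that either some scheduler achieves probability 1 or all achieve probability 0.

Second, we give approximation algorithms for specifications with *one free clock*, that is, one clock that is reset nondeterministically and any number that are reset deterministically. The PTA is arbitrary. The algorithm for the maximum applies to limit-deterministic Rabin specifications, which include all deterministic ones (Theorem 2). The algorithm for the minimum applies to reachability specifications (Theorem 3).

Third, we prove lower bounds (Theorem 4) that complete the following table. "No" means that no algorithm achieves additive error 1/5.

| Specification | Maximum approximable | Minimum approximable |
|---|---|---|
| one free clock, reachability | yes (Theorem 2) | yes (Theorem 3) |
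| one free clock, limit-deterministic | yes (Theorem 2) | no (Theorem 4c) |
| one clock, Büchi | no (Theorem 1) | no (Theorem 4c) |
| two clocks, reachability | no (Theorem 4a) | no (Theorem 4c) |

Already in the first row, it is undecidable whether the maximum equals 1, and approximating it is not primitive recursive (Theorem 4b). The negative entries for the minimum adapt known universality proofs and are included for completeness.

## 2 Preliminaries

A *clock valuation* $\nu$ assigns a nonnegative real to each clock. We write $\nu+t$ for its shift by $t$, and $\nu[X:=0]$ for the result of resetting the clocks in $X$. A *clock constraint* is a Boolean combination of comparisons of clocks, or of differences of two clocks, with integers.

### 2.1 Probabilistic Timed Automata

**Definition 1 (PTAs [1,3]).** A PTA $\mathcal C$ has finite sets of locations, clocks and actions, and an initial location. Each location $\ell$ has an invariant $\mathit{inv}(\ell)$ and a label from a finite alphabet $\Sigma$. For each action $a$ it has an enabling constraint $\mathit{enab}(\ell,a)$ and a rational distribution $\mathit{prob}(\ell,a)$ on pairs of a set of clocks and a location.

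*States and Moves.* A *state* is a pair $(\ell,\nu)$ with $\nu\models\mathit{inv}(\ell)$. Initially all clocks are 0. A *move* at $(\ell,\nu)$ is a pair $(t,a)$ such that the invariant holds throughout the delay $t$ and $\nu+t\models\mathit{enab}(\ell,a)$. An *outcome* $o=(X,\ell')$ is then drawn from $\mathit{prob}(\ell,a)$, with probability $\mathrm{pr}(o)>0$. The next state is $(\ell',(\nu+t)[X:=0])$. As in [1], PTAs are well-formed, meaning that this pair always satisfies the invariant.

*Schedulers.* A *scheduler* selects a move after each finite path that it can produce. It is *time-divergent* if the total delay is infinite almost surely. A state is *live* if some time-divergent scheduler starts there, and we assume that the initial state is live. A move is *safe* if all its outcomes lead to live states. Time-divergent schedulers make only safe moves.

### 2.2 Timed Automata

**Definition 2 (TRAs [1,2]).** A *timed Rabin automaton* (TRA) $\mathcal A$ has finite sets of modes and clocks, an initial mode, finitely many rules $(q,b,\phi,Y,q')$, and Rabin pairs $(H_i,K_i)$ of sets of modes. A rule reads the symbol $b\in\Sigma$ in mode $q$ if $\phi$ holds, resets the clocks in $Y$, and enters $q'$. A run to which no rule applies *dies*. An infinite run is *accepting* if, for some $i$, it visits $H_i$ finitely often and $K_i$ infinitely often.

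A TRA is *deterministic* (a DTRA) if exactly one rule applies in every configuration to every symbol. It is a *Büchi* automaton if its only pair has the form $(\emptyset,K)$.

**Definition 3 (Classes of Specifications).**

- $\mathcal A$ is *limit-deterministic* if some set $Q_d$ of modes contains every $K_i$, no rule leaves $Q_d$, and at most one rule applies at a time in $Q_d$.
- $\mathcal A$ is a *reachability* automaton if it is a Büchi automaton, no rule leaves $K$, and exactly one rule always applies in $K$. Such an automaton is limit-deterministic.
- $\mathcal A$ has *one free clock* $y$ if it comes with a deterministic TA $\mathcal D$ on the other clocks and a map $h$ from its modes to those of $\mathcal D$, such that applying $h$ and forgetting $y$ turns each step of $\mathcal A$ into a step of $\mathcal D$.

With one free clock, all runs on a word agree on every clock except $y$. Every one-clock TRA has one free clock (take $\mathcal D$ trivial), and so does every DTRA (take $\mathcal D=\mathcal A$ and leave $y$ unused).

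## 3 Problem Statement

A path of $\mathcal C$ *emits* a timed word: the initial label at time 0, and then the label of the new location after each move. Let $\mathfrak p^\sigma$ be the probability, under the scheduler $\sigma$, that $\mathcal A$ has an accepting run on this word. This event is analytic, hence measurable for the completed measure. The PTA-TRA problem of [1] asks for

$$\mathfrak p_{\max}=\sup_\sigma\mathfrak p^\sigma\qquad\text{and}\qquad \mathfrak p_{\min}=\inf_\sigma\mathfrak p^\sigma,$$

where $\sigma$ ranges over the time-divergent schedulers. One of these numbers is *approximable* on a class of inputs if an algorithm computes it within any given rational additive error $\varepsilon>0$.

We use the solution of the deterministic case in the following form. It is obtained by solving the finite region MDP of the product.

**Proposition 1 ([1,4]).** Liveness of a state depends only on its region and is decidable. For a DTRA, the maximum acceptance probability from a live state of $\mathcal C$ and a configuration of the DTRA is rational, depends only on their joint region, and is computable.

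In our reductions the PTA has no clocks, so every delay is allowed. We describe it by the symbols that it emits, storing the last symbol in the location. The initial label is a fresh symbol, which the specification skips.

## 4 The Maximum PTA-TRA Problem

**The Main Idea.** A rule with guard $y=1$ affects only the runs with one particular clock value. The runs of a one-clock automaton therefore form a population whose members can be treated one by one. We make this population able to survive exactly when a probabilistic finite automaton accepts some word with probability above $1/2$.

The difficulty is that the scheduler sees the random outcomes and might exploit their fluctuations. We therefore use two populations. One grows without any randomness, the other decays at a rate that ignores the letters, and a fair coin decides which one continues.

**Lemma 1 ([6,7]).** The following problem is undecidable. The input consists of rational stochastic matrices $(P_a)_{a\in\Gamma}$ on a finite set $U$, a state $u_0\in U$ and a set $F\subseteq U$. The question is whether some $w=a_1\cdots a_n$ satisfies
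$$P(w):=\sum_{u\in F}(P_{a_1}\cdots P_{a_n})(u_0,u)>1/2 .$$

**The Construction.** Let $d\ge2$ be a common denominator of all entries. Add a new letter $\dashv$ and a new *type* $\diamond\notin U$. Define integer matrices on $U\cup\{\diamond\}$ by

- $M_a(u,u')=d\,P_a(u,u')$ for $a\in\Gamma$ and $u,u'\in U$;
- $M_\dashv(u,u_0)=2d$ for $u\in F$;
- $M_a(\diamond,\diamond)=1$ for $a\in\Gamma\cup\{\dashv\}$.

All other entries are 0. The $(u_0,u_0)$ entry of the product along $w{\dashv}$ is $2P(w)\,d^{|w|+1}$. For each type $u$ and letter $a$, fix a *child list* containing each $u'$ exactly $M_a(u,u')$ times. It has at most $2d$ entries.

The PTA emits a sequence of *rounds*, where

$$\begin{aligned}
\text{round}&=\mathsf{start}\ \ \text{stage}(a_1)\cdots\text{stage}(a_n)\ \ \text{stage}(\dashv)\ \ (\mathsf{heads}\mid\mathsf{tails}),\\
\text{stage}(a)&=a\ \ \text{service}^*,\\
\text{service}&=(\mathsf{hit}\mid\mathsf{miss})\ \ b_1\cdots b_{2d}.
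\end{aligned}$$

The scheduler chooses the letters $a_i\in\Gamma$, the number of services, and all delays. It may also prolong a round forever. When it begins a service, the symbol is $\mathsf{hit}$ with probability $1/d$. The coin at the end of a round is fair.

The automaton has one clock $y$, initial mode $\mathit{src}$ and Büchi set $\{\mathit{won}\}$. Its rules are as follows, where a list of targets denotes a nondeterministic choice.

| From | Symbol | Guard | To |
|---|---|---|---|
| $\mathit{src}$ | any | | $\mathit{src}$ |
| $\mathit{src}$ | $\mathsf{start}$ | | $\mathit{ready}(u_0)$, $\mathit{ready}(\diamond)$; reset $y$ |
| $\mathit{won}$ | $\mathsf{start}$ | | $\mathit{ready}(u_0)$, $\mathit{ready}(\diamond)$ |
| $\mathit{ready}(u)$ | $\mathsf{hit},\mathsf{miss},b_j$ | | $\mathit{ready}(u)$ |
| $\mathit{ready}(u)$ | $a\in\Gamma\cup\{\dashv\}$ | | $\mathit{wait}(u,a)$ |
| $\mathit{wait}(u,a)$ | $b_j$ | | $\mathit{wait}(u,a)$ |
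| $\mathit{wait}(u,a)$ | $\mathsf{hit},\mathsf{miss}$ | $y\ne1$ | $\mathit{wait}(u,a)$ |
| $\mathit{wait}(u,a)$ | $\mathsf{hit}$; also $\mathsf{miss}$ if $u\neq\diamond$ | $y=1$ | $\mathit{act}(u,a)$ |
| $\mathit{act}(u,a)$ | $b_j$ with $j<2d$ | | $\mathit{act}(u,a)$ |
| $\mathit{act}(u,a)$ | $b_j$ | | $\mathit{ready}(u')$, if $u'$ is entry $j$ of the child list; reset $y$ |
| $\mathit{ready}(u_0)$ | $\mathsf{heads}$ | | $\mathit{won}$ |
| $\mathit{ready}(\diamond)$ | $\mathsf{tails}$ | | $\mathit{won}$ |

A waiting run is *served* if a service begins when its clock equals 1. It is then replaced by its children, except that a run of type $\diamond$ dies on $\mathsf{miss}$. A run that is not served dies at the end of the stage.

*Families.* The *family* of round $j$ consists of the finite runs that leave $\mathit{src}$ at the start of round $j$. Fix a family. For $k\ge j$, let

- $\tau_k$ be the number of stages of round $k$;
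- $X_k$ and $Y_k$ be the numbers of its runs in $\mathit{ready}(u_0)$ and $\mathit{ready}(\diamond)$ just before the coin of round $k$;
- $N_k$ be the number of its runs in $\mathit{won}$ just after that coin.

So $N_k=X_k$ on heads and $N_k=Y_k$ on tails. Put $N_{j-1}=1$. If round $k$ is never completed, all four numbers are 0. The family *survives* if $N_k\ge1$ for all $k\geq j$. A run outside $\mathit{src}$ can pass a coin only by entering $\mathit{won}$. By König's lemma, a path is therefore accepted iff some family survives.

**Lemma 2.** If $P(w)>1/2$ for some $w$, then $\mathfrak p^\sigma=1$ for some time-divergent scheduler $\sigma$.

*Proof.* The scheduler plays $w{\dashv}$ in every round, and emits $\mathsf{start}$, letters and coins without delay. It ensures that, at the beginning of a stage, every run outside $\mathit{src}$ has $y\in[0,1)$. For each of the finitely many values present, it begins a service when that value reaches 1, and emits $b_1,\dots,b_{2d}$ at small positive intervals. The intervals are chosen so that the services are disjoint and together span less than one time unit. This restores the condition on $y$. Every round begins with a run with $y=0$, so it lasts at least one time unit. Hence time diverges.

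Fix a family. At the beginning of each stage, its runs of type $\diamond$ have pairwise distinct clock values, and so do its runs with types in $U$. Indeed, within either class, children of different parents are born in different services, and children of one parent at different $b_j$. Only one class passes the coin. So every run of type $\diamond$ has a service of its own in each stage.

Put $\tau=|w|+1$, $\alpha=2P(w)d^\tau$ and $\beta=d^{-\tau}$. Then $X_k=\alpha N_{k-1}$, and $Y_k$ is binomial with parameters $N_{k-1}$ and $\beta$. Since $\alpha\beta>1$, we can choose $\beta'<\beta$ with $\alpha\beta'>1$.

Suppose that the family has $n$ runs in $\mathit{won}$ after some round. Let $\Pi_k$ be the product, over the next $k$ coins, of $\alpha$ for each head and $\beta'$ for each tail. By the strong law of large numbers, there are $\lambda>1$ and $c>0$ such that the event "$\Pi_k\ge c\lambda^k$ for all $k\ge0$" has positive probability. Condition on a coin sequence in this event.

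By Chebyshev's inequality, a binomial variable with parameters $N$ and $\beta$ is below $\beta'N$ with probability at most $1/((\beta-\beta')^2N)$. So the probability that the population $k$ rounds later is below $n\Pi_k$ for some $k$ is at most
$$\sum_{k\ge0}\frac1{(\beta-\beta')^2\,n\,c\,\lambda^k}.$$
This is less than $1/2$ for large $n$. Since $\alpha\geq2$, such an $n$ is reached through finitely many initial heads.

Thus there is $\theta>0$ such that the family of round $j$ survives with probability at least $\theta$, whatever happened before round $j$. By Lévy's zero-one law, the conditional probability of acceptance converges almost surely to the indicator of acceptance. It is at least $\theta$ before every round, so acceptance is almost sure. ∎

**Lemma 3.** If $P(w)\le1/2$ for all $w$, then $\mathfrak p^\sigma=0$ for every scheduler $\sigma$.

*Proof.* There are countably many families, so it suffices to show that a fixed one dies out almost surely. Condition on the history before round $k$, and write $N=N_{k-1}\ge1$. We claim that
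$$X_k\le d^{\tau_k}N,\qquad \mathbb E\big[d^{\tau_k}Y_k\big]\le N,\qquad \mathbb P(Y_k=0)\ge2^{-N}.\tag{1}$$

The first inequality holds because a run has at most $M_a(u,u')$ children of type $u'$ in a stage, and $2P(w)\le1$.

For the second, follow one of the $N$ runs of type $\diamond$ through the round. It has at most one child per stage. Call a service that serves it a *trial*. Whether a service is a trial is determined before its random symbol is drawn. Give the run weight 1, multiply the weight by $d$ at each trial that hits, and set it to 0 at a trial that misses. The weight is a nonnegative martingale, and it equals $d^{\tau_k}$ at the coin if the run contributes to $Y_k$. Optional stopping and summation over the $N$ runs give the inequality.

For the third, consider the first $N$ services that are trials for one of these runs, or all such services if there are fewer. With probability at least $(1-1/d)^N\geq2^{-N}$ they all miss, and then $Y_k=0$.

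Each coin tossed with $Y_k=0$ kills the family with probability at least $1/2$. So, almost surely, a surviving family has $Y_k=0$ only finitely often. It remains to show that, for each $i\geq j$, the event
$$E_i=\{N_k\ge1\text{ and }Y_k\ge1\text{ for all }k\ge i\}$$
has probability 0.

Condition on a history before round $i$. For $k\ge i-1$, let $V_k=1+\ln N_k$ if $N_k\ge1$ and $Y_l\ge1$ for all $i\le l\le k$. Otherwise let $V_k=0$. If $V_{k-1}=0$, then $V_k=0$. Suppose that $V_{k-1}>0$, and put $R=d^{\tau_k}Y_k/N$. If $Y_k\ge1$, the average of $V_k$ over the coin is at most
$$1+\tfrac12\ln(d^{\tau_k}N)+\tfrac12\ln Y_k\;=\;1+\ln N+\tfrac12\ln R\;\le\;\tfrac12+\ln N+\tfrac12R.$$
The last expression also bounds $V_k=0$ when $Y_k=0$. By (1), its expectation is at most $1+\ln N=V_{k-1}$.

So $(V_k)$ is a nonnegative supermartingale, and it is almost surely bounded. Hence $(N_k)$ is almost surely bounded on $E_i$. But by (1), for each bound $B$, the probability that $N_{k-1}\le B$ and $Y_k\ge1$ in $n$ consecutive rounds is at most $(1-2^{-B})^n$. Thus $E_i$ has probability 0. ∎

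Lemmas 1–3 give our answer to the question of [1].

**Theorem 1.** Given a PTA without clocks and a one-clock Büchi automaton, it is undecidable whether $\mathfrak p_{\max}=1$ or $\mathfrak p_{\max}=0$. This holds under the promise that either some time-divergent scheduler achieves probability 1, or every scheduler achieves probability 0.

*Remark 1.* Consequently, the positive, almost-sure and limit-sure problems are all undecidable, as is the comparison of $\mathfrak p_{\max}$ with any fixed threshold in $(0,1)$.

## 5 The PTA-TRA Problem with One Free Clock

Fix a PTA $\mathcal C$ and a TRA $\mathcal A$ with one free clock $y$. We remove constraints on clock differences in the standard way, by storing their truth values in locations and modes [8]. This preserves the classes of Definition 3.

**The Main Idea.** We track all configurations of $\mathcal A$ at once. The resulting states are well-quasi-ordered, as in [9], and the optimal probabilities are monotone in this order. Iteration gives lower bounds. For upper bounds we round the true value function to a function with finite range, which can be guessed and verified. For the minimum, the verification must also show that time can diverge.

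### 5.1 Macro-States

Let $\kappa\geq1$ bound all constants. We identify all clock values above $\kappa$ with one value $\top$. The clocks of $\mathcal C$ and $\mathcal D$ are called *shared*.

A *macro-state* $m$ consists of a location, a mode $r$ of $\mathcal D$, a valuation of the shared clocks, and a finite set of *tokens* $(q,t)$ with $h(q)=r$. Its state of $\mathcal C$ must be live. The token $(q,t)$ represents the configuration of $\mathcal A$ with mode $q$ and $y=t$. A safe move and an outcome $o$ lead to a macro-state $m_o$, whose tokens are all successors of the tokens of $m$. Let $m_0$ be the macro-state after the initial label has been read.

*Codes.* An *item* is a shared clock or a token. Its *tag* consists of its name (the clock or the mode) and the integer part of its value, or $\top$. The *code* of $m$ has a header and a word $B_1\cdots B_n$.

- The header contains the location, the mode of $\mathcal D$, and the tags of the items whose value is an integer or $\top$.
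- The letter $B_i$ is the set of tags of the items with the $i$-th smallest nonzero fractional part.

A *part* of a macro-state is obtained by deleting tokens. Write $m\preceq m'$ if $m$ has the same code as some part of $m'$.

**Lemma 4 (cf. [9]).**

1. The relation $\preceq$ is a well-quasi-order.
2. If $m\preceq m'$, each safe move at either macro-state is matched by a safe move at the other, with the same action and with $m_o\preceq m'_o$ for all outcomes $o$.
3. The safe moves at $m$ yield finitely many tuples of successor codes. These can be computed from the code of $m$.

*Proof.* By Higman's lemma, an infinite sequence of codes contains two with the same header such that the earlier word is a subword of the later one. Each shared clock occurs once in each code, so the omitted letters contain only tokens. Deleting these tokens proves (1).

As time passes, the code changes by the following steps. If the header contains integer values, those equal to $\kappa$ become $\top$, and the others, if any, form a new first letter. Otherwise, the last letter moves into the header with its integer parts increased. The code also determines all guards and invariants, the effect of resets and, by Proposition 1, safety of moves. This proves (3), and (2) for equal codes. Finally, deleting tokens does not change the safe moves and only deletes tokens from the successors. ∎

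*Simple Functions.* All functions on macro-states below are nonnegative. A function $f$ is *monotone* if $m\preceq m'$ implies $f(m)\le f(m')$. For such $f$, let $f^{[k]}(m)$ be the maximum of $f$ over the parts of $m$ with at most $k$ tokens. We call $f$ *simple of width* $k\geq1$ if it is monotone, rational-valued and equal to $f^{[k]}$.

A simple function is given by a finite table on the codes with at most $k$ tokens, so the simple functions can be enumerated. Every monotone function with a finite rational range is simple, because each set $\{f\ge x\}$ has finitely many minimal codes.

A safe move at $m$ is a *$u$-move* if $\sum_o\mathrm{pr}(o)\,u(m_o)\le u(m)$.

**Lemma 5.** Let $v$ be a monotone function with values in $[0,1]$, and let $\varepsilon>0$. There are a simple function $u$ with $v\le u\le v+\varepsilon$ and a number $\delta>0$ such that every safe move with $\sum_o\mathrm{pr}(o)\,v(m_o)\le v(m)+\delta$ is a $u$-move.

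*Proof.* The range $V$ of $v$ is well-ordered, since an infinite decreasing sequence of values would contradict Lemma 4(1). Let $p$ be the least probability of an outcome in $\mathcal C$. Choose a rational $0<\eta\le\min(1,\varepsilon)/2$ and put $c=\eta p/2$.

We construct rationals $a_0>a_1>\cdots\geq0$ and reals $t_i$ with $0<a_i-t_i\le1$ and $V\cap(t_i,a_i)=\emptyset$. Start with $a_0=2$ and $t_0=1$. Stop if $V\cap[0,a_i)$ is empty. Otherwise let $s_i\le t_i$ be the supremum of this set, and put
$$t_{i+1}=s_i-c\,(a_i-t_i)^2.$$
The set $V\cap(t_{i+1},s_i]$ has a least element. Choose a nonnegative rational $a_{i+1}>t_{i+1}$ that does not exceed it. Each interval $[a_{i+1},a_i)$ meets $V$, so the construction stops.

For $x\in V\cap[a_{i+1},a_i)$, write $\underline x=a_{i+1}$. Since $a_{i+1}\le t_i$, we have
$$0\le x-\underline x\le c\,(a_i-t_i)^2\le\min\{\eta,\ c\,(a_i-a_{i+1})^2\}.\tag{2}$$
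Put $\psi(z)=z-\eta z^2$, so that $0\le\psi'\le1$ on $[0,1]$. Define
$$u(m)=\psi\big(\underline{v(m)}\big)+2\eta,\qquad\delta=c\,\min_i(a_i-a_{i+1})^2.$$
Then $u$ is monotone with a finite rational range, and $v\le u\le v+2\eta$.

Consider a move as in the statement. Let $a=\underline{v(m)}=a_{i+1}$ and $z_o=\underline{v(m_o)}$. If all $z_o\le a$, it is a $u$-move. Otherwise some $z_o\ge a_i$. By (2),
$$\sum_o\mathrm{pr}(o)z_o-a\le v(m)+\delta-a\le\eta p\,(a_i-a)^2.$$
Therefore
$$\sum_o\mathrm{pr}(o)\psi(z_o)-\psi(a)=\psi'(a)\Big(\sum_o\mathrm{pr}(o)z_o-a\Big)-\eta\sum_o\mathrm{pr}(o)(z_o-a)^2\le0.\qquad∎$$

### 5.2 The Maximum Probability

Let $\mathcal A$ be limit-deterministic. Its restriction to $Q_d$ becomes a DTRA when a rejecting sink is added. For each token of $m$ with a mode in $Q_d$, take the maximum acceptance probability of this DTRA from that token and the current state of $\mathcal C$. Let $g(m)$ be the largest of these numbers, or 0 if there are none. By Proposition 1, $g$ is a computable simple function of width 1. Define
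$$Tf(m)=\max\Big\{g(m),\ \max_{\text{safe moves}}\sum_o\mathrm{pr}(o)f(m_o)\Big\},\qquad v=\sup_nT^ng.$$
The sequence $T^ng$ is nondecreasing, and $Tv=v$. By Lemma 4(2), $T$ preserves monotonicity, so $v$ is monotone.

**Lemma 6.** If $f$ is simple, then $Tf$ is simple and can be computed from $f$.

*Proof.* Let $f$ have width $k$, and let every move have at most $b$ outcomes. If $Tf(m)=g(m)$, at most one token attains this value. Otherwise take an optimal move. For each outcome $o$, choose at most $k$ tokens of $m_o$ that attain $f(m_o)$, and one predecessor of each in $m$. The part of $m$ formed by these predecessors attains $Tf(m)$. So $Tf$ has width $bk$, and Lemma 4(3) gives its table. ∎

**Proposition 2.** $\mathfrak p_{\max}=v(m_0)$.

*Proof.* Let $w(m)$ be the supremum, over time-divergent schedulers, of the probability that some token of $m$ has an accepting run. Then $w\ge g$. Following a safe move by nearly optimal schedulers shows that $w\ge Tw$. Hence $w\ge v$, and $\mathfrak p_{\max}=w(m_0)\geq v(m_0)$.

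Conversely, fix a time-divergent scheduler $\sigma$, and let $m_n$ be the macro-state after $n$ moves. Since $Tv=v$, the sequence $v(m_n)$ is a supermartingale. Thus $\mathbb E\,g(m_n)\le v(m_0)$ for all $n$.

Take a finite path $\rho$ of $\sigma$ and a token in $Q_d$ at its end. Let $E$ be the event that the path extends $\rho$ and the unique run from this token is infinite and accepting. The acceptance event is a countable union of such events. On $E$, once $n$ exceeds the length of $\rho$, this run is at a token of $m_n$. The remainder of $\sigma$ is time-divergent, so
$$\mathbb P(E\mid\text{the first $n$ moves and outcomes})\le g(m_n).$$
By Lévy's zero-one law, the left side tends to 1 almost surely on $E$. So $g(m_n)\to1$ on almost every accepted path. Fatou's lemma gives $\mathfrak p^\sigma\le\liminf_n\mathbb E\,g(m_n)\le v(m_0)$. ∎

**Theorem 2.** The probability $\mathfrak p_{\max}$ is approximable for arbitrary PTAs and limit-deterministic TRAs with one free clock.

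*Proof.* The computable numbers $T^ng(m_0)$ converge to $\mathfrak p_{\max}$ from below. For a simple $u$, the inequality $Tu\le u$ can be decided on the table of $Tu$. It implies $v\le u$, so $u(m_0)$ is then an upper bound.

Apply Lemma 5 to $v$. The resulting $u$ satisfies $u\ge v\ge g$, and every safe move is a $u$-move. So $Tu\le u$, and the upper bounds come arbitrarily close to $\mathfrak p_{\max}$. Enumerate lower and upper bounds until two differ by at most $\varepsilon$. ∎

### 5.3 The Minimum Probability

Let $\mathcal A$ be a reachability automaton. A minimizing scheduler could avoid acceptance by preventing time from diverging, so a one-step inequality no longer certifies an upper bound. We work one time unit at a time.

*Ticks.* Shortening every delay above $\kappa+1$ to $\kappa+1$ affects neither the constraints nor divergence. So we add a clock that every action resets and every invariant bounds by $\kappa+1$, and we increase $\kappa$ by 1.

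Next we add a clock $x_0$ with invariant $x_0\le1$, and require $x_0<1$ for all existing actions. A new action *tick* is enabled when $x_0=1$. It resets only $x_0$, keeps the location, and emits nothing. Time now diverges iff there are infinitely many ticks, and in that case infinitely many symbols are emitted. These changes preserve $\mathfrak p_{\min}$ and Lemmas 4 and 5. A macro-state is *integral* if $x_0=0$.

Redefine $g(m)$ to be 1 if $m$ has a token in $K$, and 0 otherwise. Along a path, $g$ never decreases. Let $v(m)$ be the infimum, over time-divergent schedulers from $m$, of the probability that $g$ becomes 1. Thus $\mathfrak p_{\min}=v(m_0)$. For a function $f$ from integral macro-states to $[0,1]$, define on integral macro-states
$$Uf(m)=\inf_\sigma\ \mathbb E^\sigma\big[f(\text{the macro-state after the next tick})\big],$$
where $\sigma$ again ranges over time-divergent schedulers from $m$.

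Lemma 4(2) transfers schedulers between comparable macro-states and preserves their actions, including ticks. So $v$ is monotone, and $U$ preserves monotonicity.

Call a simple function $u$ *progressive* if, from every integral macro-state, some scheduler reaches the next tick almost surely using only $u$-moves.

**Lemma 7.**

1. For a simple $f$ with values in $[0,1]$ and an integral $m$, the number $Uf(m)$ is rational and computable.
2. Let $u$ be simple and $m$ integral. If $u$-moves reach the next tick from $m$ with probability arbitrarily close to 1, then they can reach it almost surely.
3. It is decidable whether a simple function is progressive.

*Proof.* Start in an integral macro-state with word $B_1\cdots B_n$. Until the next tick, the current code has a header $H$ and a word of the form
$$Z\cdot\pi(B_1\cdots B_i),\qquad 0\le i\le n.$$
The second factor holds the items that have neither been reset nor had an integer value during this time unit. Here $\pi$ is a relation on tags, which records the effect of the actions so far. It is applied to each letter, and letters that become empty are deleted. The items in $Z$ have fractional parts at most that of $x_0$. They therefore reach no further integer before $x_0$ reaches 1.

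The representation changes as follows.

- *Time steps.* If $H$ contains integer values, they become $\top$ or form a new first letter of $Z$. Otherwise, if $i>0$, then $\pi(B_i)$ moves into $H$ and $i$ decreases. This is a forced step without other effect if $\pi(B_i)$ is empty. If $i=0$, the last letter of $Z$ moves into $H$. This is the unique letter containing $x_0$, and the tick is then due.
- *Action steps.* There are no constraints on clock differences. So, once the shared clocks and the outcome are fixed, the effect of an action on an item in the word depends only on its tag. The action thus applies one relation to all letters. We apply it to $Z$ and compose it with $\pi$. The new header depends only on the old header, the outcome, and the set of tags in the word.

Let $k$ be the width of $f$ or $u$, plus the number of shared clocks. Write $\mathrm{sub}(W)$ for the set of subwords of $W$ of length at most $k$. The header and $\mathrm{sub}$ of the current word determine the guards, liveness, and the value of $f$ or $u$. They can be computed from $H$, $\pi$, $\mathrm{sub}(Z)$ and $\mathrm{sub}(B_1\cdots B_i)$. Moreover, every change to $Z$ listed above can be carried out on $\mathrm{sub}(Z)$ alone.

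We obtain an MDP with states $(\gamma,B_1\cdots B_i)$. The component $\gamma$ consists of $H$, $\pi$, $\mathrm{sub}(Z)$ and, for (2) and (3), the value of $u$ at the beginning of the current move. It ranges over a finite set that does not depend on the word. A move is a sequence of time steps followed by an action step. We permit the action step only if the move is safe or, for (2) and (3), a $u$-move. The transitions depend only on $\gamma$, $B_i$ and $\mathrm{sub}(B_1\cdots B_i)$, and they either keep the word or remove its last letter.

For a fixed initial word this MDP is finite. The number $Uf(m)$ is its least expected terminal payoff among schedulers that reach the tick almost surely, which linear programming computes. This proves (1). Claim (2) holds because finite MDPs have optimal schedulers for reachability.

For (3), let $\mathrm{Win}(W)$ be the set of $\gamma$ such that the tick can be reached almost surely from $(\gamma,W)$. From $(\gamma,WB)$, this means reaching almost surely either the tick or a state $(\gamma',W)$ with $\gamma'\in\mathrm{Win}(W)$. So $\mathrm{Win}(WB)$ is computable from $B$, $\mathrm{sub}(WB)$ and $\mathrm{Win}(W)$. Hence a finite automaton reading $W$ can maintain $\mathrm{sub}(W)$ and $\mathrm{Win}(W)$.

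For each header, the words that complete it to the code of an integral macro-state form a computable regular language. Progressiveness thus reduces to finitely many inclusions between regular languages. ∎

**Proposition 3.** On integral macro-states, define $f_0=g$ and $f_{j+1}=(Uf_j)^{[j+1]}$. These are computable simple functions that converge to $v$ from below.

*Proof.* Computability follows from Lemma 7(1). Since $Ug\ge g$ and $U$ preserves inequalities, the sequence is nondecreasing. After a tick, the remainder of a time-divergent scheduler is time-divergent. Hence $Uv\le v$, and $f_j\le v$ follows by induction.

Let $f=\sup_jf_j$. For each real $x$, the upward-closed sets $\{f_j>x\}$ increase with $j$. By Lemma 4(1) they are eventually constant. Applying this to a finite grid of numbers $x$ shows that $f_j\to f$ uniformly. Therefore $Uf_j\to Uf$. Since $f_{j+1}(m)=Uf_j(m)$ whenever $m$ has at most $j+1$ tokens, we get $Uf=f$.

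Fix $\zeta>0$. During the $n$-th time unit, follow a scheduler that attains $Uf$ within $\zeta2^{-n}$. The combined scheduler is time-divergent. After any number of ticks, the expectation of $f$, and hence of $g$, is at most $f(m)+\zeta$. So $v(m)\le f(m)+\zeta$, and $f=v$. ∎

**Theorem 3.** The probability $\mathfrak p_{\min}$ is approximable for arbitrary PTAs and reachability automata with one free clock.

*Proof.* Proposition 3 provides the lower bounds. For upper bounds, enumerate the progressive simple functions $u\ge g$, using Lemma 7(3). For such $u$, concatenating the schedulers for successive time units gives a time-divergent scheduler under which $u$ is a supermartingale. So $\mathfrak p_{\min}\le u(m_0)$.

It remains to show that the function $u$ obtained from $v$ by Lemma 5 is progressive. Define the *loss* of a safe move at $m$ as $\sum_o\mathrm{pr}(o)v(m_o)-v(m)$. It is nonnegative, since the move can be followed by nearly optimal schedulers. Every safe move that is not a $u$-move has loss greater than $\delta$.

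Take an integral $m$ and a time-divergent scheduler from $m$ with acceptance probability at most $v(m)+\zeta$. After any number of moves, the expectation of $v$ is at most this probability. So the expected total loss is at most $\zeta$. Hence, with probability at least $1-\zeta/\delta$, the scheduler reaches the next tick using only $u$-moves. As $\zeta>0$ is arbitrary, Lemma 7(2) shows that $u$ is progressive. ∎

## 6 The Limits of Approximation

**The Main Idea.** For the maximum, the scheduler simulates a machine and is checked at random. A check succeeds only if some run of the specification has kept evidence for the current step. That run then restarts the simulation, so checks cost an honest scheduler nothing. For the minimum, the specification accepts the faulty simulations.

We use finite control graphs that operate on a queue or on counters, initially empty or zero.

**Lemma 8.**

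1. For machines with a FIFO queue, control-state reachability is undecidable [10].
2. For machines with increments, decrements of positive counters, and resets, boundedness is undecidable [11], and control-state reachability is not primitive recursive [12].
3. For machines with increments, decrements and zero tests, existence of an infinite run is undecidable [13]. In the *lazy* semantics, decrementing a zero counter is allowed and leaves it zero. In that semantics it is undecidable whether some run visits a given set of control states infinitely often [14,15].

*Timing a Counter Run.* Give each unit of a counter an age, which is 0 when the unit is created. When a unit of counter $i$ reaches age 1, emit $\mathsf{ref}_i$ and restart its age. Before each edge, let one time unit pass. Then perform a decrement of a positive counter the next time one of its units reaches age 1, in place of the $\mathsf{ref}_i$. Perform any other edge within one time unit, at a moment when no age is 0 or 1. The ages stay distinct, and consecutive edges are between one and two time units apart. We call this the *standard timing*.

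**Theorem 4.** The following hold for PTAs without clocks.

**(a)** For two-clock reachability automata, it is undecidable whether $\mathfrak p_{\max}=1$ or $\mathfrak p_{\max}\le1/2$.

**(b)** For one-clock reachability automata, it is undecidable whether $\mathfrak p_{\max}=1$. No primitive recursive algorithm distinguishes $\mathfrak p_{\max}=1$ from $\mathfrak p_{\max}\le1/2$.

**(c)** It is undecidable whether $\mathfrak p_{\min}=0$ or $\mathfrak p_{\min}=1$, both for one-clock limit-deterministic Büchi automata and for two-clock reachability automata.

*Proof of (a).* The PTA follows the control graph of a queue machine. A write of the message $e$ emits $!e$. When the scheduler chooses a read of $e$, with probability $1/2$ the PTA follows the edge and emits $?e$. Otherwise it emits $\mathsf{chk}_e$ and returns to the initial control state, beginning a new *attempt*. The scheduler may also stop at any time. The PTA then emits $\mathsf{yes}$ forever if it is in the target state, and $\mathsf{no}$ forever otherwise.

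At the beginning of an attempt, the automaton guesses one of three tasks. It dies if the task fails.

1. Verify that the writes of the attempt have strictly increasing times, and accept on $\mathsf{yes}$.
2. Verify that the attempt has no read symbol, and ends with $\mathsf{chk}_e$ exactly one time unit after its first write, which is $!e$.
3. Guess two consecutive writes, the second being $!e$, and reset one clock at each. Verify that the last read symbol of the attempt comes exactly one time unit after the first write, and that the attempt ends with $\mathsf{chk}_e$ exactly one time unit after the second.

After task 2 or 3, it continues with the next attempt. A read is *justified* if the outcome $\mathsf{chk}_e$ would complete task 2 or 3.

Suppose that the target is reachable. In every attempt, the scheduler waits one time unit and replays a run to the target. It performs each read one time unit after the corresponding write. It performs each write strictly after the previous symbol and strictly before the next pending read is due. All reads are justified, and almost surely some attempt is completed. With unit delays afterwards, this scheduler is time-divergent. So $\mathfrak p_{\max}=1$.

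Suppose that the target is unreachable. If an attempt has strictly increasing write times and only justified reads, then by induction its $j$-th read occurs one time unit after its $j$-th write and carries the same message. Such an attempt is a run of the machine. So every accepted path contains an unjustified read. At the first one, all runs die with probability $1/2$. Hence $\mathfrak p_{\max}\le1/2$. ∎

*Proof of (b).* Take a machine as in Lemma 8(2) and a set $J$ of its counters. Let $B\le\infty$ be the supremum of the sum of the counters in $J$ over all reachable configurations.

The PTA follows the control graph and emits $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{reset}_i$. With probability $1/2$, a decrement instead emits $\mathsf{chk}_i$ and returns to the initial control state. The scheduler may emit $\mathsf{ref}_i$ at any time. It may also emit $\mathsf{stop}$, after which the PTA only tosses fair coins.

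The automaton starts in $\mathit{src}$ and has the following rules.

- The mode $\mathit{src}$ loops on edge symbols and on every $\mathsf{ref}_i$. On $\mathsf{inc}_i$ it may also enter $\mathit{tok}_i$ and reset $y$.
- When $y=1$, the mode $\mathit{tok}_i$ resets $y$ on $\mathsf{ref}_i$, dies on $\mathsf{dec}_i$, and enters $\mathit{src}$ on $\mathsf{chk}_i$. It dies on $\mathsf{reset}_i$ and on every other check. On $\mathsf{stop}$ it enters $\mathit{lot}$ if $i\in J$, and dies otherwise. In all remaining cases it loops.
- When $y=1$, the mode $\mathit{lot}$ accepts on heads and dies on tails. When $y\ne1$, it loops.

We claim that
$$1-2^{-B}\le\mathfrak p_{\max}\le\max\{1/2,\ 1-2^{-B}\}.\tag{3}$$

For the lower bound, take a run ending with sum $n$. Replay it with the standard timing, starting again after each check. Almost surely it is completed. Then stop, toss a coin whenever one of the $n$ configurations in $\mathit{lot}$ reaches $y=1$, and afterwards use unit delays. The acceptance probability is $1-2^{-n}$.

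For the upper bound, call a decrement of counter $i$ *justified* if the configuration $(\mathit{tok}_i,1)$ is present. While all decrements are justified, the edges since the last check form a run of the machine, and the number of distinct configurations in $\mathit{tok}_i$ is at most the value of counter $i$. If $\mathsf{stop}$ comes before any unjustified decrement, at most $B$ configurations enter $\mathit{lot}$. Acceptance then has probability at most $1-2^{-B}$. If an unjustified decrement comes first, all runs die with probability $1/2$. This proves (3).

If $J$ contains all counters, then $\mathfrak p_{\max}=1$ iff the machine is unbounded. Alternatively, let $J$ consist of a new counter that is incremented by a loop at the target state. Then $B=\infty$ if the target is reachable, and $B=0$ otherwise. Lemma 8(2) gives both claims. ∎

*Proof of (c).* We adapt the encodings of [2,14]. Take a machine as in Lemma 8(3). The PTA makes no random choices. It follows the control graph and emits $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$, with a mark on edges that enter the given set. It may emit $\mathsf{ref}_i$ at any time. Consider these faults in a time-divergent word.

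1. Two consecutive symbols occur at the same time.
2. An $\mathsf{inc}_i$ or $\mathsf{ref}_i$ has no $\mathsf{dec}_i$ or $\mathsf{ref}_i$ exactly one time unit later.
3. A $\mathsf{zero}_i$ occurs less than one time unit after an $\mathsf{inc}_i$ or $\mathsf{ref}_i$.
4. A symbol occurs more than two time units after the latest edge, or after the start if there is no earlier edge.
5. A $\mathsf{dec}_i$ or $\mathsf{ref}_i$ has no $\mathsf{inc}_i$ or $\mathsf{ref}_i$ exactly one time unit earlier.

A one-clock reachability automaton detects the presence of one of the faults 1–4. In the absence of fault 1, two clocks detect fault 5 at time $t$. Either $t<1$, or the automaton guesses the consecutive symbols whose times satisfy $t'\le t-1<t''$ and inspects the first.

Let $n_i(t)$ count the symbols $\mathsf{inc}_i$ and $\mathsf{ref}_i$ in the time interval $(t-1,t]$. Without faults 1–4, the word has infinitely many edges. Moreover, $n_i$ increases by one at $\mathsf{inc}_i$, decreases only at $\mathsf{dec}_i$ and then by at most one, and is 0 at $\mathsf{zero}_i$. So $n_i$ dominates the lazy counter, and the edges form a lazy run. If fault 5 is also absent, $n_i$ equals the counter and the edges form an exact run. Conversely, the standard timing of a lazy run avoids faults 1–4, and that of an exact run avoids all five.

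The one-clock automaton accepts if one of the faults 1–4 occurs or there are only finitely many marks. It is limit-deterministic. The two-clock automaton accepts if any fault occurs. In each case, $\mathfrak p_{\min}=0$ if the run in Lemma 8(3) exists, and $\mathfrak p_{\min}=1$ otherwise. ∎

## 7 Conclusion

We proved that the maximum acceptance probability of a PTA against a nondeterministic TA is undecidable, already for one-clock Büchi specifications. With one free clock, the maximum is approximable for limit-deterministic specifications, and the minimum for reachability specifications.

Our algorithms rely on enumeration, and we give no upper bound on their complexity. It also remains to find natural nondeterministic subclasses with elementary complexity.

## 8 Related Works

The closest work is [1], whose algorithm we use through Proposition 1. Sproston [5] has recently extended the region approach to multiple objectives on PTAs. Neither paper gives an algorithm for nondeterministic timed specifications.

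Our codes and their ordering are due to Ouaknine and Worrell [9]. Their decision procedure for safety metric temporal logic [16] is a non-probabilistic predecessor of Theorem 3, and likewise has to handle time divergence. Universality of one-clock Büchi automata is undecidable [17], which already rules out approximating the minimum for that class. Lasota, Lehaut, Parreaux and Piórkowski [18] prove undecidability for timed games with one-clock nondeterministic objectives, using lossy counter machines. There a single losing play refutes a strategy, whereas in our problem it may have probability zero.

Turning a probabilistic automaton into a growth problem by adding a restart letter is an idea of Blondel and Tsitsiklis [19]. The population in Lemma 2 is a branching process in a random environment [20]. The use of limit-deterministic automata in probabilistic verification goes back to Vardi [21] and to Courcoubetis and Yannakakis [22]. Guessing and verifying an inductive upper bound is used for finite MDPs in [23]. Approximation schemes are known for decisive countable MDPs [24] and for classes of well-structured Markov chains [25].
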